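# How far heavy tails convexify two-stage mixed-integer mean-CVaR recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

For one-dimensional simple integer recourse with a vanishing hazard rate, van Beesten and Romeijnders proved that the error of a convex approximation of the CVaR recourse function tends to zero as the confidence level tends to one. We determine how much of this result survives when there are several constraints, assuming that only the right-hand side is random. Suppose that it is generated by independent non-negative factors with vanishing hazard rates that satisfy a subexponential tail condition. For complete mixed-integer recourse with integer matrices, the CVaR recourse function then converges, up to constants and on bounded sets, to an explicit *risk-neutral* recourse function, which need not be convex.

For totally unimodular models with non-negative costs and independent right-hand sides with vanishing hazard rates, we find the exact worst-case limiting error of the best convex approximation. It is the risk-neutral total variation bound with its smallest term deleted. For i.i.d. Pareto right-hand sides, the error in such a model vanishes only if the second stage is a one-dimensional simple integer recourse problem for the largest shortage. Finally, for simple integer recourse, we give a sharp threshold on the costs for the approximating solutions to be asymptotically optimal under all independent distributions with vanishing hazard rates.

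**Keywords** Stochastic programming · Conditional value-at-risk · Mixed-integer recourse · Convex approximations · Heavy tails · Lower bounds

**Mathematics Subject Classification** 90C11 · 90C15 · 60G70

## 1 Introduction

Two-stage recourse models describe decisions that are taken before random data are observed and corrected afterwards. If the corrections come in indivisible units, then the objective function is usually non-convex. One remedy is to optimize a convex function instead and to bound the resulting error.

Van Beesten and Romeijnders [14] develop this approach for mean-risk models with conditional value-at-risk (CVaR). Their general error bounds contain a factor $1/(1-\beta)$, where $\beta$ is the confidence level, so they deteriorate as risk aversion grows. Their last theorem shows that the actual error can behave in the opposite way. For one-dimensional simple integer recourse (SIR), it tends to zero as $\beta\uparrow1$ if the hazard rate of the right-hand side tends to zero. This suggests that convex approximations are particularly accurate under heavy tails, where risk aversion matters most. We ask whether this remains true with $m\ge2$ constraints, possibly for a better convex approximation.

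Our main contribution is to determine how far that theorem extends. We assume that only the right-hand side is random, and we allow *every* convex function as an approximation.

- For general mixed-integer recourse driven by independent heavy-tailed factors (Assumption 2), we compute the limit of the CVaR recourse function, up to additive constants. It is a risk-neutral mixed-integer recourse function (Theorem 1).
- For totally unimodular (TU) models with non-negative costs, and independent right-hand sides that each satisfy the hypotheses of [14], the factor $1/(1-\beta)$ and one of the $m$ terms of the error bound disappear in the limit (Theorem 2). No convex approximation does better in the worst case (Theorems 3 and 4).
- For i.i.d. Pareto right-hand sides, the only such TU models whose error vanishes are those with value function $a\lceil\max_i s_i\rceil^+$, once irrelevant rows are deleted (Theorem 5).
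- For SIR with an unconstrained first stage, we characterize the costs for which the approximating solutions become optimal under all independent distributions with vanishing hazard rates (Theorem 6).

The mechanism is that, under independent subexponential tails, an extreme cost is caused by one extreme factor. CVaR averages out the rounding effects in the direction of that factor. The other factors keep their original distributions, and their rounding effects persist.

Section 2 introduces the model and discusses earlier work. Section 3 treats general mixed-integer recourse, and Sect. 4 treats TU and simple integer recourse. Section 5 concludes. Three proofs are deferred to the Appendix.

## 2 Problem formulation and literature review

### 2.1 Problem formulation

We study the minimization of $cx+\mathscr Q^\beta_\rho(x)$, where $\mathscr Q^\beta_\rho:=(1-\rho)Q+\rho R^\beta$ with $\rho\in(0,1]$, and

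$$Q(x):=\mathbb E[v(h-x)],\qquad R^\beta(x):=\mathrm{CVaR}_\beta[v(h-x)],\qquad x\in\mathbb R^m.$$

The second-stage value function is

$$v(s):=\min\{qy\mid Wy=s,\ y\in\mathbb Z^{n_2}_+\times\mathbb R^{n_3}_+\}.$$

Throughout we write $\varepsilon:=1-\beta$. For an integrable random variable $S$,

$$\mathrm{CVaR}_\beta[S]=\min_{\zeta\in\mathbb R}\{\zeta+\varepsilon^{-1}\mathbb E(S-\zeta)^+\}.\tag{1}$$

The minimum is attained at the $\beta$-value-at-risk $\zeta$ of $S$, which satisfies $\mathbb P\{S>\zeta\}\le\varepsilon$; see [11].

We take the technology matrix to be the identity. Limits of functions and upper bounds on their errors carry over to any deterministic technology matrix $T$ by substituting $Tx$ for $x$.

**Assumption 1** The vector $q$ is deterministic, $W$ is a fixed integer matrix, $v$ is finite on $\mathbb R^m$, and $h$ has a finite mean.

This assumption is in force throughout. Write $\sigma_P(u):=\max_{\lambda\in P}\lambda u$ for a polytope $P$. The LP-relaxation of $v$ is $v_{LP}=\sigma_D$, where $D$ is the dual feasible polytope. The function $v$ is subadditive, and $v-v_{LP}$ is non-negative and bounded [5].

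### 2.2 Distance to convexity

**Definition 1** For a convex set $X\subseteq\mathbb R^m$ and $u:X\to\mathbb R$, let

$$N_X(u):=\inf\Big\{\sup_{x\in X}|u(x)-\tilde u(x)|\ \Big|\ \tilde u:X\to\mathbb R\text{ convex}\Big\}.$$

We write $N:=N_{\mathbb R^m}$, and $\|\cdot\|_\infty$ denotes the supremum over $\mathbb R^m$.

A lower bound on $N_X(R^\beta)$ applies to all convex approximations, including those tailored to $\beta$ and to the distribution of $h$. We use the following elementary properties.

**Lemma 1** *We have*

$$2N_X(u)=\sup\Big\{u\Big(\sum_l\theta_lx^l\Big)-\sum_l\theta_lu(x^l)\Big\},\tag{2}$$

*where the supremum is over all finite convex combinations of points of $X$. Moreover:*

(i) *$N_X$ is sublinear, unchanged by adding affine functions, continuous under uniform convergence, and lower semicontinuous under pointwise convergence.*

(ii) *If $X=\prod_iX_i$ and $u(x)=\sum_iu_i(x_i)$, then $N_X(u)=\sum_iN_{X_i}(u_i)$.*

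(iii) *If $u$ is bounded on $\mathbb R^m$, then $N(u)=\frac12(\sup u-\inf u)$.*

*Proof* See Appendix. □

By (2), $N$ is translation invariant, and $N(u)$ is the supremum of $N_X(u)$ over all bounded boxes $X$.

### 2.3 Heavy tails

For a cdf $F$ we write $\bar F:=1-F$. The next definition collects the distributional hypotheses of [14, Theorem 4].

**Definition 2** A random variable has a *vanishing hazard rate* if it has a finite mean and a pdf $f$ that is positive and non-increasing on some interval $[z,\infty)$, and $f(t)/\bar F(t)\to0$ as $t\to\infty$.

Such a variable is *long-tailed*, that is, $\bar F(t+L)/\bar F(t)\to1$ for every fixed $L$. A distribution $G$ on $\mathbb R_+$ is *subexponential* if $\overline{G*G}(t)\sim2\bar G(t)$. Distributions with regularly varying tails are subexponential, and subexponential distributions are long-tailed. By a *Pareto* distribution we mean one with $\bar F(t)=(1+t/\ell)^{-\alpha}$ for $t\ge0$, where $\ell>0$ and $\alpha>1$.

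We use two standard facts; see [7, Chaps. 2 and 3].

**(F1)** A finite sum of independent long-tailed random variables is long-tailed.

**(F2)** Let $G$ be subexponential, and let $S_1,\dots,S_d\ge0$ be independent with $\mathbb P\{S_j>t\}/\bar G(t)\to k_j\in[0,\infty)$. Then $\mathbb P\{\sum_jS_j>t\}/\bar G(t)\to\sum_jk_j$.

### 2.4 Convex approximations and tail asymptotics

Klein Haneveld et al. [9] characterize the distributions for which a risk-neutral SIR model is convex. Romeijnders et al. [13] derive worst-case sharp total variation error bounds for risk-neutral TU models. General mixed-integer recourse is treated in [12, 17], and random costs in [15]. The risk-averse theory starts with [14] and is extended to law-invariant coherent risk measures in [16]. The general bounds in these papers become small when the right-hand side is highly dispersed. We instead fix the distribution and let $\beta\uparrow1$.

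Kryeziu [10] shows, in a risk-neutral setting on a bounded box, that coordinate averages of a round-up value function can be incompatible with convexity. Averages along one direction also arise in our limit. Choi et al. [4] show that a risk-averse newsvendor with independent demands behaves risk-neutrally as the number of products grows. In our limit the dimension is fixed, and the recourse problem itself changes.

The principle of a single big jump is classical; see [7], and [1] for its conditional form. Scaling laws for optimization under rare events are derived in, e.g., [3, 6]. These describe leading-order growth, whereas integrality changes $R^\beta$ by a bounded amount. To our knowledge, neither this bounded term nor the resulting lower bounds have been determined for heavy-tailed models with several constraints.

## 3 General two-stage mixed-integer mean-CVaR recourse models

In this section the right-hand side follows a factor model. Independent right-hand sides correspond to $B=I$.

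**Assumption 2** We assume that

(a) $h=B\eta$, where $B$ is an integer $m\times d$ matrix of rank $m$ with columns $b^1,\dots,b^d$;

(b) $\eta_1,\dots,\eta_d$ are independent and non-negative, and have vanishing hazard rates;

(c) with $a_j:=v_{LP}(b^j)$, the function $H(t):=\sum_j\mathbb P\{a_j\eta_j>t\}$ is asymptotic to a positive multiple of a subexponential tail, and the limits $\pi_j:=\lim_{t\to\infty}\mathbb P\{a_j\eta_j>t\}/H(t)$ exist.

The weights $\pi_j$ sum to one. If the factors are i.i.d. with a regularly varying tail of index $\alpha$, and some $a_j$ is positive, then (c) holds with $\pi_j$ proportional to $(a_j^+)^\alpha$.

### 3.1 Linearization of CVaR

The tail event underlying $R^\beta(x)$ depends on $x$. The following lemma allows us to replace it by a single event.

**Lemma 2** *Let $S$ and $Y$ be integrable with $|S-Y|\le K$, and let $\mathbb P\{Y>t\}=\varepsilon$. Then*

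$$0\le \mathrm{CVaR}_\beta[S]-\mathbb E[S\mid Y>t]\le K\varepsilon^{-1}\,\mathbb P\{|Y-t|\le K\}.$$

*Proof* The first inequality follows from (1) and $(S-\zeta)^+\ge(S-\zeta)\mathbb 1_{\{Y>t\}}$. For the second, take $\zeta=t$ in (1). The difference $(S-t)^+-(S-t)\mathbb 1_{\{Y>t\}}$ is at most $K$, and it is zero if $|Y-t|>K$. □

### 3.2 The limiting risk-neutral model

Since $W$ and $B$ are integer, the linear programs defining $a_1,\dots,a_d$ have rational optimal solutions. Hence, there is a positive integer $p$ with $v(pb^j)=pa_j$ for all $j$. Define

$$w_j(s):=\lim_{n\to\infty}\{v(s+npb^j)-npa_j\}.\tag{3}$$

The sequence in (3) is non-increasing by subadditivity. It is bounded below by $\lambda s$ for any $\lambda$ in the face

$$D^j:=\{\lambda\in D\mid\lambda b^j=a_j\}.$$

Thus, $w_j$ is finite and grows at most linearly, and $w_j(s+pb^j)=w_j(s)+pa_j$.

The function $w_j$ is itself a mixed-integer value function. It arises from $v$ by adding one non-negative integer variable with column $-pb^j$ and cost $-pa_j$. This is a relaxation in the spirit of Gomory [8].

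**Definition 3** Let $U$ be uniform on $[0,p]$ and independent of $\eta$, and let $h^j:=Ub^j+\sum_{l\ne j}\eta_lb^l$. The *limiting recourse function* is

$$Q^\infty(x):=\sum_{j=1}^d\pi_j\,\mathbb E[w_j(h^j-x)].$$

**Theorem 1** *Under Assumption 2,*

$$\lim_{\beta\uparrow1}\{R^\beta(x)-R^\beta(0)\}=Q^\infty(x)-Q^\infty(0),$$

*uniformly on bounded sets.*

*Proof* Fix a compact set $X$ containing $0$. All error terms below are uniform in $x\in X$. There is a constant $K$ with $|v(s-x)-v_{LP}(s)|\le K$ for all $s\in\mathbb R^m$ and $x\in X$. Put

$$Y:=v_{LP}(h),\qquad A_t:=\{Y>t\},\qquad E_{j,t}:=\{a_j\eta_j>t\},\qquad J:=\{j\mid\pi_j>0\}.$$

We first identify the event $A_t$. By sublinearity, $Y\le\sum_ja_j^+\eta_j$, so (F2) yields $\mathbb P(A_t)\le(1+o(1))H(t)$. Sublinearity also gives $Y\ge a_j\eta_j-L_j$, where $L_j:=v_{LP}(-\sum_{l\ne j}\eta_lb^l)^+$ is independent of $\eta_j$. Since $\eta_j$ is long-tailed, dominated convergence shows that for $j\in J$,

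$$\mathbb P(A_t\mid E_{j,t})\ge\frac{\mathbb P\{a_j\eta_j>t+L_j\}}{\mathbb P\{a_j\eta_j>t\}}\to1.$$

Moreover, $\sum_{j\in J}\mathbb P(E_{j,t})\sim H(t)$, and pairwise intersections of these events have probability at most $H(t)^2$. Together, these estimates give

$$\mathbb E\Big|\mathbb 1_{A_t}-\sum_{j\in J}\mathbb 1_{E_{j,t}}\Big|=o(H(t)).\tag{4}$$

In particular, $\mathbb P(A_t)\sim H(t)$, so $Y$ is long-tailed.

Since $h$ has a density, $Y$ has no atom other than possibly $0$. For $\beta$ close to one we can therefore choose $t$ with $\mathbb P(A_t)=\varepsilon$, and $t\to\infty$ as $\beta\uparrow1$. Lemma 2 gives $R^\beta(x)=\mathbb E[v(h-x)\mid A_t]+o(1)$. As $|v(h-x)-v(h)|\le2K$, it follows from (4) that

$$R^\beta(x)-R^\beta(0)=\sum_{j\in J}\pi_j\,\mathbb E[v(h-x)-v(h)\mid E_{j,t}]+o(1).\tag{5}$$

Now fix $j\in J$ and put $\tau:=t/a_j$. For large $t$, the conditional pdf of $\eta_j$ given $E_{j,t}$ has total variation at most twice the hazard rate at $\tau$. Replace this pdf by its average on each interval $[np,(n+1)p)$. The change in $L^1$ is at most $p$ times the total variation, and so it tends to zero. The averaged pdf is that of $U+pM$, where $M\ge\tau/p-1$ is an integer random variable independent of $U$ and of the other factors. Hence, the conditional expectation in (5) equals $\mathbb E[u_M(x)-u_M(0)]+o(1)$, where

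$$u_n(x):=\mathbb E[v(h^j+npb^j-x)]-npa_j.$$

By (3), $u_n$ decreases pointwise to $u_\infty(x):=\mathbb E[w_j(h^j-x)]$. All these functions are continuous. Indeed, the integrands grow at most linearly, $h^j$ has a density with a finite mean, and translation is continuous in $L^1((1+\|s\|)\,ds)$. By Dini's theorem, $u_n\to u_\infty$ uniformly on $X$. Substitution into (5) completes the proof. □

**Corollary 1** *Under Assumption 2, for every bounded convex set $X$,*

$$\lim_{\beta\uparrow1}N_X(R^\beta)=N_X(Q^\infty)\le N(Q),\qquad\text{and}\qquad\liminf_{\beta\uparrow1}N(R^\beta)\ge N(Q^\infty).$$

*Proof* By Theorem 1 and Lemma 1(i), it remains to show that $N(Q^\infty)\le N(Q)$. The function $t\mapsto w_j(s+tb^j)-ta_j$ is $p$-periodic. Therefore,

$$\mathbb E[w_j(h^j-x)]+a_j\mathbb E\eta_j=\mathbb E[w_j(h+Ub^j-x)]=\lim_{n\to\infty}\big\{\mathbb E\,Q(x-(U+np)b^j)-npa_j\big\}.$$

By (2), averaging translates of $Q$ does not increase $N$. Now apply Lemma 1(i). □

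Thus, in the limit, the CVaR model on a bounded set is no further from convex than the risk-neutral model on $\mathbb R^m$. The next section shows how little it can gain.

## 4 Two-stage TU integer mean-CVaR recourse models

In this section, a *TU model* is one with

$$v(s)=\min\{\bar qy\mid\bar Wy\ge s,\ y\in\mathbb Z_+^{n_2}\},$$

where $\bar W$ is totally unimodular and $\bar q\ge0$. The dual polytope $D=\{\lambda\ge0\mid\lambda\bar W\le\bar q\}$ has $0$ as a vertex, and $v(s)=\sigma_D(\lceil s\rceil)$. We assume that $a_i:=\max_{\lambda\in D}\lambda_i>0$ for all $i$, since otherwise $v$ does not depend on $s_i$. This notation agrees with Sect. 3 for $B=I$.

Let $\iota:=(1,\dots,1)$. The shifted LP-relaxation approximation of [14] is

$$\hat R^\beta(x):=\mathrm{CVaR}_\beta[\hat v(h-x)],\qquad\hat v(s):=\sigma_D(s+\tfrac12\iota).$$

Suppose that the $h_i$ are independent, with pdfs $f_i$ of total variation $V_i:=|\Delta|f_i$. Then [14, Theorem 2] states that

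$$\|R^\beta-\hat R^\beta\|_\infty\le\frac1{2(1-\beta)}\sum_{i=1}^ma_i\,g(V_i),\tag{6}$$

where $g(V)=V/8$ for $V\le4$ and $g(V)=1-2/V$ for $V>4$. We set $g(\infty):=1$. We will show that, for vanishing hazard rates, the sharp bound in the limit is

$$C(a,V):=\frac12\max_j\sum_{i\ne j}a_i\,g(V_i).$$

### 4.1 An error bound

We use the following one-dimensional estimate, which in substance is due to Romeijnders et al. [13].

**Lemma 3** *Let $\gamma:\mathbb R\to\mathbb R$ be convex with slopes in $[0,a]$, let $S$ have pdf $f$, and let $x\in\mathbb R$. Then*

$$\big|\mathbb E[\gamma(\lceil S-x\rceil)-\gamma(S-x+\tfrac12)]\big|\le\tfrac12a\,g(|\Delta|f).$$

*If $\gamma$ is constant on $(-\infty,\tau-x+1]$ and $f$ is non-increasing on $[\tau,\infty)$, then the left-hand side is also at most $af(\tau)/8$.*

*Proof* See Appendix. □

Like [14, Theorem 3], the next proof uses a threshold for each component of $h$. The new step is to show that, on the tail event, these thresholds cannot all be small. Subexponentiality is not required.

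**Theorem 2** *Consider a TU model in which $h_1,\dots,h_m$ are independent and have vanishing hazard rates. Then*

$$\limsup_{\beta\uparrow1}\|R^\beta-\hat R^\beta\|_\infty\le C(a,V).$$

*If $D=\mathrm{conv}\{0,a_1e_1,\dots,a_me_m\}$, then the left-hand side is zero.*

*Proof* Let $K:=\frac12\sum_ia_i$, so that $|v-\hat v|\le K$. Fix $\delta\in(0,1)$. Choose $L>0$ such that, for all $i$, we have $\mathbb P\{|h_i|\le L\}\ge1-\delta$, and $f_i$ is non-increasing with $f_i\le\delta\bar F_i$ on $[L,\infty)$.

Fix $x$. By (1),

$$|R^\beta(x)-\hat R^\beta(x)|\le\varepsilon^{-1}\big|\mathbb E[(v(h-x)-\zeta)^+-(\hat v(h-x)-\zeta)^+]\big|,\tag{7}$$

where $\zeta\ge0$ is the $\beta$-value-at-risk of either $v(h-x)$ or $\hat v(h-x)$. Let $\lambda^1,\dots,\lambda^r$ be the non-zero vertices of $D$, and put

$$Y_k:=\lambda^k(h-x+\tfrac12\iota)-\zeta,\qquad Y:=\max_kY_k.$$

For both choices of $\zeta$ we have $\mathbb P\{Y>K\}\le\varepsilon$.

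Let $K':=K+2L\max_ia_i$ and $A:=\{Y\ge-K'\}$. Each $\lambda^kh$ is long-tailed by (F1). The event $\{Y_k>K\}$ has probability at most $\varepsilon$, so it requires $\lambda^kh$ to exceed a level that tends to infinity as $\varepsilon\downarrow0$, uniformly in $x$. Hence, for all sufficiently small $\varepsilon$, not depending on $x$, we have $\mathbb P\{-K'\le Y_k\le K\}\le\delta\varepsilon/r$ for every $k$, and

$$\mathbb P(A)\le(1+\delta)\varepsilon<\prod_i\bar F_i(L).\tag{8}$$

As a set of values of $h$, the event $A$ is closed under increasing any component. If it contained a point $h\le L\iota$, then it would contain $(L,\infty)^m$, contradicting (8). Thus,

$$\text{on }A,\text{ at least one component of }h\text{ exceeds }L.\tag{9}$$

Let $A_i\subseteq A$ be the event that $Y_k\ge-K$ for some $k$ with $\lambda_i^k>0$. It has the form $\{h_i\ge\tau_i\}$, where $\tau_i$ is a finite function of the other components $h_{-i}$.

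The integrand in (7) equals $G(\lceil h-x\rceil)-G(h-x+\frac12\iota)$, where

$$G(u):=\max\{0,\lambda^1u-\zeta,\dots,\lambda^ru-\zeta\}.$$

Change one argument of $G$ at a time. Given $h_{-i}$, the $i$th difference is of the form in Lemma 3, with slopes in $[0,a_i]$. Both arguments of $G$ are at most $h-x+\iota$. Hence, all pieces with $\lambda^k_i>0$ are non-positive when $u_i\le\tau_i-x_i+1$, and $\gamma$ is constant there.

We use the first bound of Lemma 3 if $\tau_i<L$ and the second otherwise. Since $\mathbb E\bar F_i(\tau_i)=\mathbb P(A_i)\le\mathbb P(A)$, this gives

$$\varepsilon|R^\beta(x)-\hat R^\beta(x)|\le\sum_i\tfrac12a_ig(V_i)\,\mathbb P\{\tau_i<L\}+\delta\,\mathbb P(A)\sum_ia_i.\tag{10}$$

If $\tau_i<L$ and $|h_i|\le L$, then $Y\ge-K-2La_i$, so $A$ occurs. By independence,

$$(1-\delta)\,\mathbb P\{\tau_i<L\}\le\mathbb P(A\cap\{h_i\le L\}).$$

By (9), the first sum in (10) is therefore at most $C(a,V)\,\mathbb P(A)/(1-\delta)$. Using (8), we obtain

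$$\|R^\beta-\hat R^\beta\|_\infty\le\frac{1+\delta}{1-\delta}C(a,V)+\delta(1+\delta)\sum_ia_i.$$

Letting $\delta\downarrow0$ proves the first claim.

If $D$ is the stated simplex, then $A_i$ depends on $h_i$ only and $\tau_i$ is a constant. By (8), $\bar F_i(\tau_i)<\bar F_i(L)$, so $\tau_i>L$. The first sum in (10) then vanishes. □

For $m=1$, this recovers [14, Theorem 4].

### 4.2 Lower bounds for all convex approximations

Let $\varphi(s):=\lceil s\rceil-s-\frac12$, and define

$$\psi_i(x):=\mathbb E\,\varphi(h_i-x),\qquad\omega_i:=\sup\psi_i-\inf\psi_i.$$

The function $\psi_i$ is 1-periodic, and

$$\psi_i(x)-\psi_i(0)=x-\mathbb P\{h_i\in\mathbb Z+(0,x]\},\qquad0\le x\le1.\tag{11}$$

So $\omega_i=0$ if and only if $h_i$ is uniform modulo one. Taking $x=\frac12$ shows that $\omega_i>0$ for every Pareto distribution.

**Theorem 3** *Consider a TU model that satisfies Assumption 2 with $B=I$. Then*

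$$\liminf_{\beta\uparrow1}N(R^\beta)\ge N(Q^\infty)\ge\frac12\sum_{j=1}^m\pi_j\max_{\lambda\in D^j}\sum_{i\ne j}\lambda_i\omega_i.\tag{12}$$

*Proof* The first inequality is part of Corollary 1. For a polytope $P$ and a vector $k$, let $P_k$ be the face of $P$ on which $\lambda k$ is maximal. Comparing the finitely many vertices shows that

$$\lim_{n\to\infty}\{\sigma_P(u+nk)-n\sigma_P(k)\}=\sigma_{P_k}(u).\tag{13}$$

The expression in braces is bounded in absolute value by a fixed multiple of $\|u\|$.

We may take $p=1$ in (3). Then (13) gives $w_j(s)=\sigma_{D^j}(\lceil s\rceil)$. Since $\lambda_j=a_j$ on $D^j$ and $\mathbb E\lceil U-x_j\rceil=1-x_j$, the function $Q^\infty$ differs by an affine function from

$$u(x):=\mathbb E\,\sigma_P(\lceil h-x\rceil),\qquad P:=\sum_j\pi_j(D^j-a_je_j)\subseteq\mathbb R^m_+.$$

Let $\mu$ be a vertex of $P$ that maximizes $\mu\omega$. The right-hand side of (12) equals $\frac12\mu\omega$. The normal cone of $P$ at $\mu$ has non-empty interior, so there is an integer vector $k$ with $P_k=\{\mu\}$. By (13) and dominated convergence,

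$$u(x-nk)-n\mu k\ \to\ \mu\,\mathbb E\lceil h-x\rceil=\sum_i\mu_i\psi_i(x_i)+\mu(\mathbb Eh-x+\tfrac12\iota).$$

Translation invariance and Lemma 1(i) and (iii) give $N(u)\ge\frac12\mu\omega$. □

**Example 1** Let $v(s)=\sum_i\lceil s_i\rceil^+$, and let the $h_i$ be i.i.d. with $\bar F(t)=(1+t)^{-2}$. By (11),

$$\omega_i\ge\sum_{k\ge1}\big(k^{-2}-(k+\tfrac12)^{-2}\big)-\tfrac12>0.2.$$

Here $D=[0,1]^m$, so $\liminf_{\beta\uparrow1}N(R^\beta)\ge(m-1)/10$. △

We now show that Theorem 2 cannot be improved by changing the approximation. The construction adds power tails to densities of the kind that are extremal in the risk-neutral case [13].

**Theorem 4** *Let $a,V\in(0,\infty)^m$ and $v(s)=\sum_ia_i\lceil s_i\rceil^+$. For every $C'<C(a,V)$, there are independent $h_i$ with vanishing hazard rates and $|\Delta|f_i=V_i$ such that*

$$\liminf_{\beta\uparrow1}N(R^\beta)\ge C'.$$

*If all $V_i<4$, then they can be chosen such that*

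$$\lim_{\beta\uparrow1}N(R^\beta)=\lim_{\beta\uparrow1}\|R^\beta-\hat R^\beta\|_\infty=C(a,V).$$

*Proof* For given scalars $V>0$ and $\alpha>1$, we construct a non-increasing pdf $f$ on $[0,\infty)$ with $f(0)=V/2$ and $f(t)$ asymptotic to a positive multiple of $t^{-\alpha-1}$. Any such pdf has total variation $V$, a vanishing hazard rate, and a regularly varying tail. We write $\psi$ and $\omega$ for the associated quantities.

If $V<4$, let $f:=\sum_{n\ge0}y_n\mathbb 1_{[0,n+1/2)}$, where

$$y_n\ge0,\qquad\sum_ny_n=V/2,\qquad\sum_nny_n=1-V/4.$$

To find such weights, start from $y_0=0$ and $y_n=\delta n^{-\alpha-2}$ for $n\ge1$, with $\delta>0$ so small that both sums fall short. Then meet both equations by adding weight at two consecutive indices. The equations give $\int f=1$. Since $\varphi$ integrates to zero over every unit interval,

$$\psi(x)=\frac V2\int_0^{1/2}\varphi(t-x)\,dt.$$

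Thus, $\psi(0)=V/16=-\psi(\frac12)$, and $\omega\ge g(V)$.

If $V\ge4$, mix the uniform pdf on $[0,2/V)$, with weight $1-\delta$, and a Pareto pdf of index $\alpha$ that equals $V/2$ at zero, with weight $\delta$. Then

$$\omega\ge\psi(0)-\psi(2/V)\ge(1-\delta)g(V)-\delta.$$

Let $j$ attain the maximum in $C(a,V)$. Use $\alpha=2$ for $h_j$ and $\alpha=3$ for the other components. Then Assumption 2 holds with $\pi_j=1$. Since $a\in D^j$, Theorem 3 gives the lower bound $\frac12\sum_{i\ne j}a_i\omega_i$. Taking $\delta$ small proves the first claim. The second follows by combining this bound with Theorem 2. □

### 4.3 Models with a vanishing error

The right-hand side of (12) is zero if every face $D^j$ is the single point $a_je_j$. Under total unimodularity this condition is very restrictive.

**Lemma 4** *In a TU model, suppose that $D^j=\{a_je_j\}$ for all $j$. Then all $a_j$ equal a common value $a$, and $D=\{\lambda\ge0\mid\sum_i\lambda_i\le a\}$.*

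*Proof* For $I\subseteq\{1,\dots,m\}$, let $D_I:=\{\lambda\in D\mid\lambda_i=0\text{ for }i\notin I\}$. This is a full-dimensional polytope in $\mathbb R^I$ with a totally unimodular constraint matrix. By Cramer's rule, each of its edges is parallel to a vector with entries in $\{0,\pm1\}$.

For $j\in I$, the point $a_je_j$ is the unique maximizer of $\lambda_j$ over $D_I$. Since $D_I$ lies in the non-negative orthant, every edge leaving this vertex has a direction

$$-e_j+\sum_{i\in S}e_i,\qquad S\subseteq I\setminus\{j\}.\tag{14}$$

For $i\ne j$, the function $\lambda_i+\lambda_j$ does not increase in any such direction, so it is maximal at $a_je_j$. Taking $I=\{1,\dots,m\}$ gives $a_i\le a_j$ for all $i,j$. Hence, all $a_j$ equal some $a$, and $D$ contains the stated simplex.

Suppose that $D$ is larger. Choose an inclusion-minimal set $I$ with $\max_{D_I}\sum_i\lambda_i>a$, and let $k:=|I|$. At each vertex $ae_j$, $j\in I$, some edge increases $\sum_i\lambda_i$, so $|S|\ge2$ in (14). Any such edge lies in $D_{S\cup\{j\}}$, so minimality forces $S=I\setminus\{j\}$. Thus, $k\ge3$, the edge with $S=I\setminus\{j\}$ is present at $ae_j$, and all other edges there have $|S|\le1$.

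For $l\in I$, consider the inequality

$$\sum_{i\in I}\lambda_i-(k-2)\lambda_l\le a.\tag{15}$$

Take $j\in I\setminus\{l\}$. Equality holds at $ae_j$. The left-hand side is constant along the edge with $S=I\setminus\{j\}$, and it does not increase along the other edges at $ae_j$. So (15) is valid for $D_I$. It is tight at the $k-1$ points $ae_i$, $i\ne l$, and at points of that edge with $\lambda_l>0$. It therefore defines a facet.

Every facet of the full-dimensional polytope $D_I$ occurs, up to positive scaling, in its defining system. The normal of (15) has an entry equal to one, so it must be exactly a column of $\bar W$ restricted to the rows in $I$. Hence, $\bar W$ has a $k\times k$ submatrix equal, up to the order of its columns, to the all-ones matrix minus $k-2$ times the identity. Its determinant has absolute value $2(k-2)^{k-1}\ge2$. This contradicts total unimodularity. □

**Theorem 5** *Consider a TU model. Let the $h_i$ be i.i.d. and non-negative, with a vanishing hazard rate and a regularly varying tail, and not uniform modulo one. For example, let them be i.i.d. Pareto. Then the following are equivalent:*

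(i) $\lim_{\beta\uparrow1}\|R^\beta-\hat R^\beta\|_\infty=0$;

(ii) $\liminf_{\beta\uparrow1}N_X(R^\beta)=0$ *for every bounded box $X$;*

(iii) $v(s)=a\lceil\max_is_i\rceil^+$ *for some $a>0$.*

*Proof* Since $\hat R^\beta$ is convex, (i) implies (ii).

Assumption 2 holds with $B=I$, and all $\pi_j$ and $\omega_i$ are positive. If (ii) holds, then Corollary 1 gives $N_X(Q^\infty)=0$ for all bounded boxes, so $N(Q^\infty)=0$. By (12), $D^j=\{a_je_j\}$ for all $j$. Lemma 4 then yields (iii).

If (iii) holds, then $\sigma_D$ agrees on $\mathbb Z^m$ with the support function of $\mathrm{conv}\{0,ae_1,\dots,ae_m\}$. So $D$ is this simplex, and (i) follows from Theorem 2. □

Thus, for these distributions, the conclusion of [14, Theorem 4] holds only when the second stage is still a one-dimensional SIR problem. Every other TU model stays a positive distance from all convex functions on some fixed bounded box.

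### 4.4 Simple integer recourse

Now let $v(s)=\sum_iq_i\lceil s_i\rceil^+$ with all $q_i>0$, and let $Q_i(x_i):=q_i\mathbb E\lceil h_i-x_i\rceil^+$. In this case the limiting error has a simple form, also for dependent right-hand sides.

**Corollary 2** *Suppose that Assumption 2 holds with $B\ge0$, and let $\theta_i:=\sum_{j:B_{ij}>0}\pi_j$. Then, up to a constant,*

$$Q^\infty(x)=\sum_i\{(1-\theta_i)Q_i(x_i)-\theta_iq_ix_i\}.\tag{16}$$

*For every bounded box $X=\prod_iX_i$,*

$$\lim_{\beta\uparrow1}N_X(\mathscr Q^\beta_\rho)=\sum_i(1-\rho\theta_i)\,N_{X_i}(Q_i).$$

*Proof* With $p=1$, (3) gives

$$w_j(s)=\sum_{i:B_{ij}>0}q_i\lceil s_i\rceil+\sum_{i:B_{ij}=0}q_i\lceil s_i\rceil^+.$$

If $B_{ij}=0$, then $h_i^j=h_i$. Otherwise, $h^j_i$ is uniform modulo one, so $\mathbb E\lceil h_i^j-x_i\rceil+x_i$ is constant. This proves (16). The second claim follows from Theorem 1 and Lemma 1(i) and (ii). □

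The number $\theta_i$ is the limiting probability that the extreme factor affects row $i$. If a dominant factor affects every row, then $Q^\infty$ is affine. In contrast, for i.i.d. right-hand sides and equal costs, Corollary 2 gives

$$\lim_{\beta\uparrow1}N_X(\mathscr Q^\beta_\rho)=\Big(1-\frac\rho m\Big)N_X(Q).$$

The vanishing error in [14] corresponds to $\rho=m=1$. The next example shows that independence cannot be dropped from Theorem 2.

**Example 2** Let $m=2$, $q_1=q_2=1$, and $h_i=\exp(\nu+\xi_i)$, where $(\xi_1,\xi_2)$ is standard bivariate normal with a correlation in $(-1,0)$. Both marginals have vanishing hazard rates. Their total variations are proportional to $e^{-\nu}$, so $C(a,V)\to0$ as $\nu\to\infty$.

By [2], $\mathbb P\{h_1+h_2>t\}\sim2\,\mathbb P\{h_1>t\}$. Given $h_j>t$, the other component is positive and tends to zero in probability. Hence, (4) and (5) hold with $E_{j,t}=\{h_j>t\}$ and $\pi_1=\pi_2=\frac12$. Given $h_j>t$, the component $h_j$ becomes uniform modulo one, as in the proof of Theorem 1. Therefore, pointwise,

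$$R^\beta(x)-R^\beta(0)\to\frac12\sum_{i=1}^2\big\{(\lfloor-x_i\rfloor+1)^+-1-x_i\big\}.$$

Each function in braces has a jump of size one, so its distance to convexity is at least $\frac12$. By Lemma 1, $\liminf_{\beta\uparrow1}N(R^\beta)\ge\frac12$ for every $\nu$. △

Finally, we consider the quality of the approximating solutions. Optimal decisions may grow with $\beta$, and so might leave the region in which the error persists. Let $m\ge2$ and $0<c_i<q_i$, and minimize

$$Z^\beta(x):=cx+\mathscr Q_\rho^\beta(x)$$

over $\mathbb R^m$. Let $\hat Z^\beta$ be the same objective with $\hat v$ in place of $v$. It is convex and coercive. Let $\hat x^\beta$ be any of its minimizers, and define

$$\mathrm{gap}(\beta):=Z^\beta(\hat x^\beta)-\inf_xZ^\beta(x).$$

**Theorem 6** *In this setting, let $\kappa:=\sum_ic_i/q_i$.*

(i) *If $\kappa\le\rho$, then $\lim_{\beta\uparrow1}\mathrm{gap}(\beta)=0$ for all independent $h_i$ with vanishing hazard rates.*

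(ii) *If $\kappa>\rho$, then for every $\alpha>1$ there are independent Pareto variables $h_i$ of index $\alpha$ with $\liminf_{\beta\uparrow1}\mathrm{gap}(\beta)>0$. If all $c_i$ are equal and all $q_i$ are equal, then they can be taken i.i.d.*

*Proof* See Appendix. □

The proof shows that for $\kappa\le\rho$ the problem splits into $m$ one-dimensional problems. With fixed cost ratios, this condition fails once the number of products is large enough.

## 5 Summary and conclusions

We determined how far the one-dimensional heavy-tail theorem of [14] extends. Under Assumption 2, the CVaR recourse function converges, up to constants, to a risk-neutral mixed-integer recourse function. For TU models with non-negative costs and independent right-hand sides with vanishing hazard rates, the limiting error is at most $C(a,V)$, and no convex approximation has a better worst-case guarantee. For i.i.d. Pareto right-hand sides, the error in these models vanishes only if the second stage is one-dimensional SIR for the largest shortage. Heavy tails alone therefore do not justify a convex approximation. What matters is which constraints an extreme event affects.

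All our results concern the limit $\beta\uparrow1$, and we give no rates of convergence. Such rates, random cost vectors and technology matrices, and a counterpart of Theorem 5 without total unimodularity remain open.

## Appendix: Proofs of Lemmas 1 and 3 and Theorem 6

*Proof of Lemma 1* Let $\delta$ be the supremum in (2). Jensen's inequality for an approximating convex function gives $\delta\le2N_X(u)$. Conversely, suppose that $\delta<\infty$. The convex envelope $\check u(x):=\inf\{\sum_l\theta_lu(x^l)\mid\sum_l\theta_lx^l=x\}$ satisfies $u-\delta\le\check u\le u$. So $\check u+\delta/2$ is within $\delta/2$ of $u$, which proves (2).

Part (i) follows from (2). In (ii), the inequality $\le$ is immediate, and $\ge$ follows by using products of one-dimensional convex combinations in (2). Part (iii) holds because a bounded convex function on $\mathbb R^m$ is constant. □

*Proof of Lemma 3* Let $\gamma'$ be the right derivative of $\gamma$. By convexity,

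$$\gamma'(s+\tfrac12)\,\varphi(s)\le\gamma(\lceil s\rceil)-\gamma(s+\tfrac12)\le\gamma'(\lceil s\rceil)\,\varphi(s).$$

Both multipliers of $\varphi$ are non-decreasing with values in $[0,a]$. Each is thus an integral of indicators of right half-lines, with total weight at most $a$. It therefore suffices to bound

$$\Phi(z):=\Big|\int_z^\infty\varphi(t-x)f(t)\,dt\Big|,\qquad z\in[-\infty,\infty).$$

Under the additional hypothesis, both multipliers vanish for $s<\tau-x$, so only $z\ge\tau$ is needed.

The integral of $\varphi$ over an interval of length at most $\ell$ is bounded in absolute value by $k(\ell)$, where $k(\ell):=\ell(1-\ell)/2$ for $\ell\le\frac12$ and $k(\ell):=\frac18$ otherwise. Write $f=\int_0^\infty\mathbb 1_{\{f>y\}}\,dy$. If $f$ is non-increasing on $[\tau,\infty)$ and $z\ge\tau$, then each level set meets $[z,\infty)$ in an interval. This gives $\Phi(z)\le f(\tau)/8$.

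In general, let $V:=|\Delta|f$. If $V=\infty$, use $|\varphi|\le\frac12$. Otherwise, by the coarea formula, almost every level set is, up to a null set, a union of $n(y)<\infty$ intervals, with $n:=\int n(y)\,dy\le V/2$. Their total length integrates to one. Since $k$ is concave and non-decreasing with $k(0)=0$, Jensen's inequality yields

$$\Phi(z)\le n\,k(1/n)\le\tfrac V2\,k(2/V)=\tfrac12g(V).\qquad\square$$

*Proof of Theorem 6* Write $\hat Q_i(x):=q_i\mathbb E(h_i-x+\frac12)^+$.

(i) Let $M:=1-\rho+\rho/\varepsilon$, and define

$$z_i(x):=c_ix+MQ_i(x),\qquad\hat z_i(x):=c_ix+M\hat Q_i(x).$$

For small $\varepsilon$, the equation $Mq_i\bar F_i(u_i)=c_i$ has a unique solution $u_i$, and $u_i\to\infty$ as $\varepsilon\downarrow0$. The unique minimizer of $\hat z_i$ is $\bar x_i:=u_i+\frac12$. By independence and $m\ge2$,

$$\mathbb P\{\hat v(h-\bar x)>0\}<\sum_i\bar F_i(u_i)=\kappa/M\le\varepsilon.$$

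So $\zeta=0$ is optimal in (1) for $\hat v(h-x)$ for all $x$ near $\bar x$, and there $\hat Z^\beta(x)=\sum_i\hat z_i(x_i)$. By convexity, $\hat x^\beta=\bar x$. Taking $\zeta=0$ in (1) also gives $Z^\beta(\bar x)\le\sum_iz_i(\bar x_i)$.

Next, fix any $x$, let $\zeta\ge0$ be the $\beta$-value-at-risk of $v(h-x)$, and put $y_i:=\zeta/q_i$. We have $\rho\zeta\ge\kappa\zeta=\sum_ic_iy_i$. Also, $(\sum_it_i-\zeta)^+\ge\sum_i(t_i-\zeta)^+$ for $t_i\ge0$. Hence,

$$Z^\beta(x)\ge\sum_i\big\{c_i(x_i+y_i)+Mq_i\,\mathbb E(\lceil h_i-x_i\rceil-y_i)^+\big\}.$$

As a function of $y_i$, the $i$th term is affine between consecutive integers, and it equals $z_i(x_i+y_i)$ at integers. It is therefore at least $\inf z_i$. Thus,

$$\mathrm{gap}(\beta)\le\sum_i\{z_i(\bar x_i)-\inf z_i\}.$$

For $x\le u_i$ we have $z_i(x+1)-z_i(x)=c_i-Mq_i\bar F_i(x)\le0$. So the infimum of $z_i$ may be taken over $x\ge u_i$. On that set, Lemma 3 with $\tau=u_i-1$ gives $|z_i-\hat z_i|\le Mq_if_i(u_i-1)/8$ for small $\varepsilon$. It follows that

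$$\mathrm{gap}(\beta)\le\sum_i\frac{c_i\,f_i(u_i-1)}{4\,\bar F_i(u_i)}.$$

This tends to zero, because each $h_i$ is long-tailed with a vanishing hazard rate.

(ii) Let $r_i:=c_i/q_i$, and let $h_i$ be Pareto with index $\alpha$ and scale $\ell_i:=r_i^{1/\alpha}/q_i$. Then $\mathbb P\{q_ih_i>t\}\sim r_it^{-\alpha}$, so Assumption 2 holds with $B=I$ and $\pi_i=r_i/\kappa$. Since $\kappa>\rho$, we have $\rho\pi_i<r_i<1$, and so

$$\tilde r_i:=\frac{r_i-\rho\pi_i}{1-\rho\pi_i}\in(0,1).$$

By Theorem 1 and (16), $Z^\beta$ converges, up to constants and uniformly on bounded sets, to

$$Z^\infty(x):=\sum_iq_i(1-\rho\pi_i)\big\{\tilde r_ix_i+\mathbb E\lceil h_i-x_i\rceil^+\big\}.$$

Theorem 1 also applies to the LP-relaxation, for which $w_j(s)=q_js_j+\sum_{i\ne j}q_is_i^+$. Hence, $\hat Z^\beta$ converges in the same sense to the function obtained from $Z^\infty$ by replacing $\lceil h_i-x_i\rceil^+$ with $(h_i-x_i+\frac12)^+$. That function has the unique minimizer $x^*$ given by $\bar F_i(x_i^*-\frac12)=\tilde r_i$, and $x_i^*>\frac12$. Since the $\hat Z^\beta$ are convex, $\hat x^\beta\to x^*$. As $Z^\infty$ is continuous,

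$$\liminf_{\beta\uparrow1}\mathrm{gap}(\beta)\ge Z^\infty(x^*)-\inf Z^\infty.$$

Finally, $\mathbb E\lceil h_i-x_i\rceil^+=\sum_{k\ge0}\bar F_i(x_i+k)$. So the derivative at $x_i^*$ of the $i$th expression in braces in $Z^\infty$ is

$$\tilde r_i-\sum_{k\ge0}f_i(x_i^*+k)=\sum_{k\ge0}\Big\{\int_{-1/2}^{1/2}f_i(x_i^*+k+t)\,dt-f_i(x_i^*+k)\Big\}.$$

This is positive, since $f_i$ is strictly convex on $[0,\infty)$. Hence, $x^*$ does not minimize $Z^\infty$. □
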